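\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[ ]{A Near-Optimal Central Limit Theorem for Groupwise Norms and the Calibration of Distributionally Robust Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Distributionally Robust Optimization (DRO) view of the Group Square Root Lasso selects the regularization parameter from a Gaussian quantile of the largest group norm. We study how accurate this approximation is when the groups are both numerous and large. For a normalized sum of $n$ i.i.d.\ centered vectors with $m$ groups of size at most $g$, we prove that the Gaussian approximation error on a product of Euclidean balls is $O(\sqrt{g/n})$, up to a power of $\log(mn)$. We assume a moment condition inside each group and that the Gaussian probability of the set is bounded below. The dependence between groups is arbitrary and the covariance may be singular. Over balls with arbitrary centers the rate is optimal, up to logarithms, for every $g\le n$. For centered balls it persists when the covariance is estimated. As a result, in linear regression with independent errors and the same kind of moment condition, a data-driven DRO radius attains its nominal worst-case coverage at this rate, with no sparsity assumption.
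\end{abstract}
\maketitle

\section{Introduction}

Groupwise penalties are used when predictors come in blocks, such as the dummy variables of a factor or the basis functions of one feature. The main examples are the Group Lasso of Yuan and Lin (2006), its logistic version in Meier et al.\ (2008), and the Group Square Root Lasso (GSRL) of Bunea et al.\ (2014). Blanchet and Kang (2017) showed that the last two solve a DRO problem over an optimal transport ball. They proposed to take the smallest ball that makes the true parameter plausible with probability $1-\chi$, and so to dispense with cross-validation.

To describe their rule, let $G_1,\dots,G_m$ be a partition of $\{1,\dots,d\}$ into groups of size at most $g$. Write $x(G_j)$ for the corresponding sub-vector of $x$, and $|\cdot|$ for the Euclidean norm. Given weights $\alpha_j>0$, the penalty $\sum_j\alpha_j|\beta(G_j)|$ has the dual norm
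\[
\|x\|_*=\|x\|_{\alpha^{-1}\text{-}(2,\infty)}=\max_{j\le m}|x(G_j)|/\alpha_j .
\]
The radius of the ball is computed from the $1-\chi$ quantile of $\|Z\|_*$, where $Z$ is Gaussian with a covariance estimated from the predictors. The classical central limit theorem justifies this for fixed $d$. In growing dimension, Blanchet and Kang (2017) bound the required radius in terms of a non-Gaussian score vector, which leaves open whether the Gaussian quantile can still be used.

The question is a central limit problem for products of balls. These sets lie between two much studied classes, rectangles ($g=1$) and single balls ($m=1$). Our contributions are as follows. They concern i.i.d.\ data under the within-group moment condition of Section \ref{S21}, and rates are given up to powers of $\log(mn)$.

\medskip
\textbf{I)} On any product of balls whose Gaussian probability is bounded below, the Gaussian approximation has error $O(\sqrt{g/n})$, however the groups depend on each other (Theorem \ref{T1}).

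\textbf{II)} When the balls may have arbitrary centers, this rate cannot be improved for any $g\le n$ (Proposition \ref{P1}).

\textbf{III)} For centered balls, replacing the covariance by its sample version costs no more than the same rate, even if $d$ is far larger than $n$ (Theorem \ref{T2}).

\textbf{IV)} In linear regression, an explicit data-driven radius has worst-case coverage $1-\chi+O(\sqrt{g/n})$ (Theorem \ref{T3}). In logistic regression, the analogous radius dominates twice the score with at least this probability (Theorem \ref{T4}).

\medskip
Section \ref{S2} states the approximation theorems, Section \ref{S3} applies them to the regularization parameter, and Section \ref{S4} gives examples. All proofs are in the appendices.

We close the Introduction with related work. For rectangles, Chernozhukov et al.\ (2013, 2017) obtained bounds that are logarithmic in the dimension and used them to choose penalty levels. Their results for sparsely convex sets cover groups of fixed size at the rate $n^{-1/6}$. The rate $n^{-1/2}$ for rectangles with general covariance was reached only recently, by Chernozhukov et al.\ (2026), Lopes and Masini (2026), and in arXiv:2612.19649. We do not improve these results for $g=1$. For large $g$ one could apply them to a net of each ball, which gives a polytope with $p\ge e^{cg}$ faces. But a general bound for $p$ faces cannot beat $\sqrt{(\log p)^3/n}$ (Fang and Koike (2021)), so this route stops at $\sqrt{g^3/n}$.

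For one ball and identity covariance, Fang and Koike (2020) proved the rate $n^{-1/8}+(g/n)^{1/6}$ if the ball is centered and $g/\sqrt n$ otherwise. They need only four moments. See also Zhilova (2026) for one ellipsoid. For many groups of growing size, the closest result that we know is that of Zhilova (2015), with rate $(g^3/n)^{1/8}$. Anti-concentration for maxima of norms of orthogonal projections is proved in arXiv:2612.24214.

Our proof borrows from Chernozhukov et al.\ (2026) the logistic smoothing of thresholds, and the idea of controlling the remainder through ``face densities'' and a common shift of all thresholds. It also uses a smooth version of the tube argument of Nazarov (2003); see Klivans et al.\ (2008) for polytopes. The new difficulty is that our faces are curved, so their densities are not log-concave. We use log-concavity only in the directions orthogonal to a group, and treat the directions inside the group by a Hermite expansion that costs $\sqrt g$ rather than $g$. The remaining term lives on the edges where two faces meet, and a Jacobian inequality bounds it.

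\section{Gaussian Approximation for Groupwise Norms}\label{S2}

\subsection{Products of balls and the moment condition}\label{S21}

Put $L=16+\log(mn)$ and $\|U\|_r=(\E|U|^r)^{1/r}$, also for vector-valued $U$. The letters $C,c$ denote positive absolute constants. A \emph{product of balls} is a set
\begin{equation}\label{K}
K=\{x\in\R^d:\ |x(G_j)-c_j|\le r_j,\ j=1,\dots,m\}.
\end{equation}
It is \emph{centered} if all $c_j=0$. The sets $\{\|x\|_*\le\eta\}$ are centered products of balls.

Let $X$ be a random vector with $\Sigma=\E[XX^T]$. We assume throughout that the diagonal blocks $\Sigma_j$ of $\Sigma$ are nonzero, and write $\Sigma_j^+$ for their pseudo-inverses. Given the centers $c_j$ and $b\ge1$, we say that $X$ satisfies \textbf{Condition M$(b)$} if, for every $j$,
\[
\|BX(G_j)\|_L\le b\,\|BX(G_j)\|_2\quad\text{for } B=\Sigma_j^{1/2},\quad B=(\Sigma_j^+)^{1/2},\quad B=c_j^T .
\]
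When no centers are mentioned we take $c_j=0$, and the third requirement is void. The condition involves one group at a time. Since $\Sigma$ may be singular, overlapping groups are covered by repeating coordinates.

\subsection{The approximation theorems}

Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X$, and let $Z\sim\mathcal N(0,\Sigma)$.

\begin{theorem}[Central Limit Theorem for Products of Balls]\label{T1}
Let $K$ be as in \eqref{K}, with $\PP(Z\in K)\ge\kappa>0$. If $X$ has mean zero and satisfies Condition M$(b)$ for the centers of $K$, then $S=n^{-1/2}\sum_iX_i$ satisfies
\[
|\PP(S\in K)-\PP(Z\in K)|\le (L/\kappa)^C\,b^2\sqrt{g/n}.
\]
\end{theorem}

If $\PP(Z\in K)<\kappa$, we can enlarge the radii until the Gaussian probability equals $\kappa$. So the error over \emph{all} products of balls with the given centers is at most $\kappa+(L/\kappa)^Cb^2\sqrt{g/n}$, for any $\kappa\in(0,1)$. It tends to zero whenever $L^{2C}b^4g=o(n)$.

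Now put $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$, and let $\hat Z\sim\mathcal N(0,\hat\Sigma)$ given the data.

\begin{theorem}[Estimated Covariance]\label{T2}
Let $K$ be a fixed centered product of balls with $\PP(Z\in K)\ge\kappa>0$. If $X$ satisfies Condition M$(b)$, with any mean, then with probability at least $1-1/n$,
\[
|\PP(\hat Z\in K\mid X_1,\dots,X_n)-\PP(Z\in K)|\le (L/\kappa)^C\,b^2\sqrt{g/n}.
\]
\end{theorem}

\section{Optimal Choice of Regularization Parameter}\label{S3}

\subsection{The coverage criterion}

Let $P_n$ be the empirical law of i.i.d.\ pairs $(X_i,Y_i)$. Moving mass from $(x,y)$ to $(x',y')$ costs $\|x-x'\|_*^\varrho$ if $y=y'$, and is forbidden otherwise. Let $\mathcal U_\delta(P_n)$ be the set of laws that can be reached from $P_n$ at expected cost at most $\delta$. Blanchet and Kang (2017) showed that minimizing the worst-case loss over this set gives GSRL with parameter $\lambda=\sqrt\delta$ (square loss, $\varrho=2$), and the logistic Group Lasso with $\lambda=\delta$ (logistic loss, $\varrho=1$).

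Following them and Blanchet et al.\ (2019), let $\Lambda_\delta(P_n)$ be the set of parameters that minimize the expected loss under some $P\in\mathcal U_\delta(P_n)$. The goal is a radius for which $\Lambda_\delta(P_n)$ contains the true parameter $\beta^*$ with probability $1-\chi$. We fix $\chi\in(0,1/2]$ and let $\hat\eta$ be the conditional $1-\chi$ quantile of $\|\hat Z\|_*$.

\subsection{Linear regression}

Assume that $Y=X^T\beta^*+e$, where $e$ is independent of $X$ and has mean zero and positive variance.

\begin{theorem}[Coverage: Linear Regression]\label{T3}
Suppose that $X$ satisfies Condition M$(b)$ and that $\|e\|_L\le b\|e\|_2$. Let $\varrho=2$ and $\hat\delta=\hat\eta^2/n$. Then, for any weights $\alpha$,
\[
\Big|\inf_{\beta^*\in\R^d}\PP\big(\beta^*\in\Lambda_{\hat\delta}(P_n)\big)-(1-\chi)\Big|\le L^C\,b^4\sqrt{g/n}.
\]
The laws of $X$ and $e$ are held fixed in the infimum, which is attained at $\beta^*=0$.
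\end{theorem}

The theorem leads to the following procedure.
\begin{enumerate}
\item Simulate $\hat Z=n^{-1/2}\sum_i\gamma_iX_i$, with i.i.d.\ standard normal $\gamma_i$, to evaluate $\hat\eta$.
\item Run GSRL with $\lambda=\hat\eta/\sqrt n$.
\end{enumerate}
The radius of Blanchet and Kang (2017) carries the extra factor $\E e^2/\mathrm{Var}|e|\ge1$. It therefore also covers, but the factor is not needed for coverage.

\subsection{Logistic regression}

Assume that $Y\in\{-1,1\}$ and $\PP(Y=1\mid X)=1/(1+\exp(-X^T\beta^*))$. Put
\[
U=\frac{2YX}{1+\exp(YX^T\beta^*)},
\]
which is $-2$ times the gradient of the logistic loss at $\beta^*$.

\begin{theorem}[Score Domination: Logistic Regression]\label{T4}
Suppose that both $X$ and $U$ satisfy Condition M$(b)$. Let $\varrho=1$, $\hat\delta=\hat\eta/\sqrt n$ and $\varepsilon=L^Cb^2\sqrt{g/n}$. Then
\[
\PP\big(\|\E_{P_n}U\|_*\le\hat\delta\big)\ge1-\chi-\varepsilon .
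\]
If $\beta^*=0$, this event equals $\{\beta^*\in\Lambda_{\hat\delta}(P_n)\}$, and its probability is at most $1-\chi+\varepsilon$.
\end{theorem}

Thus $\lambda=\hat\eta/\sqrt n$ dominates twice the score, which is the usual hypothesis of oracle inequalities. For $\beta^*\ne0$ we make no claim about $\Lambda_{\hat\delta}(P_n)$.

\section{Examples and Sharpness}\label{S4}

\textbf{Polynomial features.} If every linear form $V$ in $X(G_j)$ satisfies $\|V\|_L\le b\|V\|_2$, then Minkowski's inequality gives Condition M$(b)$ for all centers. By hypercontractivity, this holds with $b=L^{k/2}$ when the predictors are polynomials of degree at most $k$ in a Gaussian vector. The simulated design of Blanchet and Kang (2017) has $k=3$.

\textbf{Categorical predictors.} Let $X(G_j)$ be the indicator vector of a factor with $g_j$ levels, each of probability between $1/(ag_j)$ and $a/g_j$. Then Condition M$(a)$ holds for centered balls. So Theorem \ref{T3} allows factors with almost $n$ levels and any dependence among them.

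\begin{proposition}[Sharpness]\label{P1}
For all $1\le g\le n$ there are a mean-zero $X$, with two groups of sizes $g$ and $1$ and with $\Sigma=I$, and a product of balls $K$, such that Condition M$(\sqrt{2L})$ holds, $\PP(Z\in K)\ge1/10$, and
\[
|\PP(S\in K)-\PP(Z\in K)|\ge c\sqrt{g/n}.
\]
\end{proposition}

This example uses a ball that is not centered. For centered balls, $g=o(n)$ is still necessary for the Gaussian approximation (Fang and Koike (2020), Proposition 3.1), and lattice variables force the rate $n^{-1/2}$ when $g=1$. We do not claim that $\sqrt{g/n}$ is the exact rate for centered balls between these extremes.

\section{Conclusion and Extensions}

Under a within-group moment condition, the Gaussian quantile behind the groupwise DRO radius is accurate to order $\sqrt{g/n}$, up to logarithms, for any dependence between the groups. Several questions remain. We have not optimized the power of $L$, and our proof gives a large one. We do not know whether the factor $\kappa^{-C}$ can be removed. The other mixed norms considered by Blanchet and Kang (2017) are not covered, because our proof uses the fact that the constraints are quadratic.

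\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Blanchet, J. and Kang, Y. (2017). Distributionally robust groupwise regularization estimator. arXiv:1705.04241.

Blanchet, J., Kang, Y. and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.} 56.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33.

Bunea, F., Lederer, J. and She, Y. (2014). The group square-root lasso: theoretical properties and fast algorithms. \emph{IEEE Trans. Inform. Theory} 60.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.

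Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} 31.

Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. \emph{Proc. FOCS}.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Meier, L., van de Geer, S. and B\"uhlmann, P. (2008). The group lasso for logistic regression. \emph{J. R. Stat. Soc. B} 70.

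Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B} 68.

Zhilova, M. (2015). Simultaneous likelihood-based bootstrap confidence sets for a large number of models. arXiv:1506.05779.

Zhilova, M. (2026). Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195.

\emph{The optimal rate in the high-dimensional central limit theorem for rectangles} (2026). arXiv:2612.19649.

\emph{Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations} (2026). arXiv:2612.24214.
\par}

\appendix
\section{Technical Proofs}

This appendix proves Theorem \ref{T1}. The other results are proved in Appendix \ref{AB}.

\subsection{Normalization and conventions}

Put $\Delta=b^2\sqrt{g/n}$ and $N=\operatorname{rank}\Sigma$. Write $X(G_j)=F_j\tilde X$, where $\tilde X\in\R^N$ and $\E\tilde X\tilde X^T=I$. Define
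\[
Q_j(z)=\frac{|F_jz-c_j|^2-r_j^2}{(\|\Sigma_j\|_F^2+c_j^T\Sigma_jc_j)^{1/2}}=z^TA_jz+2a_j^Tz+\text{const},\qquad M=\max_jQ_j .
\]
Then $A_j\succeq0$ and $\|A_j\|_F^2+|a_j|^2=1$. Let $\Pi_j$ project onto the row space $E_j$ of $F_j$. We have $\dim E_j\le g$, $\tr A_j\le\sqrt g$ and $Q_j(z)=Q_j(\Pi_jz)$.

In this appendix $X,S,Z$ denote the whitened vectors, so that $Z\sim\mathcal N(0,I_N)$ and $K=\{M\le0\}$. Condition M$(b)$ gives
\begin{equation}\label{mom}
\|\Pi_jX\|_L\le b\sqrt g,\qquad\|A_jX\|_L\le b,\qquad\|a_j^TX\|_L\le b,
\end{equation}
and hence $\|X^TA_jX\|_{L/2}\le b^2\sqrt g$. Theorem \ref{T1} is the case $t=0$ of the following result.

\begin{proposition}\label{P2}
Under the assumptions of Theorem \ref{T1}, for every real $t$,
\[
|\PP(M(S)\le t)-\PP(M(Z)\le0)|\le(L/\kappa)^C(\Delta+|t|).
\]
\end{proposition}

We write $V\prec v$ if for each $k_0$ there is $C(k_0)$ such that $\PP(|V|>L^{C(k_0)}v)\le e^{-k_0L}$. By Markov's inequality this holds when $\|V\|_{L/2}\le L^Cv$. Fix a large absolute $k_0$, and call an event \emph{negligible} if its probability is at most $C(mn)^Ce^{-k_0L}$. Choose $\Gamma=L^{C_1}\ge k_0L$ so that each relation $V\prec v$ below holds as $|V|\le\Gamma v$, for all indices at once, outside a negligible event.

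Carbery and Wright (2001) proved that $\PP(|Q(Z)|\le t\|Q(Z)\|_2)\le C\sqrt t$ for every nonzero polynomial $Q$ of degree at most two. Since $\mathrm{Var}\,Q_j(Z)\ge2$, there is $t_0=c\kappa^2\le1$ such that
\begin{equation}\label{CW}
\PP\big(Q_j(Z)\le-4t_0,\ Q_k(Z)\le-4t_0\big)\ge\kappa/2\quad\text{for all }j,k.
\end{equation}
Set
\[
s_0=t_0/(100L),\qquad\theta=(\kappa/L)^{C_2},\qquad\ell=(L/\kappa)^{C_3}\Delta .
\]
We may assume $\Delta\le(\kappa/L)^{C_4}$, since otherwise Proposition \ref{P2} is trivial. The constants $C_1,\dots,C_4$ are chosen in this order, each large compared with the previous ones. In particular,
\begin{equation}\label{par}
6\Gamma^2\Delta\le\ell\le\theta^2,\qquad2\Gamma\ell\le s_0,\qquad2\Gamma/n<\theta .
\end{equation}
We write $u\lesssim v$ for $u\le(L/\kappa)^Cv$, where $C$ does not depend on $C_3$ or $C_4$.

The numbers $N,b,1/\ell,1/\theta$ are all at most $mn$. Every integrand that we discard on a negligible event has $L^{3/2}$ norm bounded by a fixed power of $mn$. By H\"older's inequality its contribution is $O((mn)^{-10})$ when $k_0$ is large. The same holds for integrands that carry a factor $e^{-\Gamma}$. We denote such terms by $o_*$.

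\subsection{Moment bounds and non-degeneracy}

Call $W=y+\tau x$ \emph{admissible} if $y=\sigma(X_1+\dots+X_i)$ with $0\le i\le n$ and $0\le\sigma\le n^{-1/2}$, the vector $x\sim\mathcal N(0,I_N)$ is independent of $y$, $\tau\ge0$, and $\varsigma:=i\sigma^2+\tau^2\le1$. The covariance of $W$ is $\varsigma I$.

\begin{lemma}\label{L1}
For admissible $W$, a fixed vector $u$ and a fixed matrix $D$,
\begin{align*}
u^TW&\prec|u|+n^{-1/2}\|u^TX\|_L,\\
|DW|^2-\varsigma\|D\|_F^2&\prec\|D^TD\|_F+n^{-1/2}\|DX\|_L^2 .
\end{align*}
\end{lemma}

\begin{proof}
The first bound is Rosenthal's inequality of order $L$, whose constant is at most $CL$, together with $n^{1/L}\le e$.

For the second, we use the Marcinkiewicz--Zygmund inequality for independent centered Hilbert-valued variables,
\begin{equation}\label{MZ}
\Big\|\sum_lV_l\Big\|_r\le2\sqrt r\,\Big\|\Big(\sum_l|V_l|^2\Big)^{1/2}\Big\|_r,\qquad r=L/2 .
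\end{equation}
Split $\tau x$ into $n$ i.i.d.\ pieces. Then $DW=\sum_lv_l$ has at most $2n$ independent centered terms, with $\|v_l\|_L^2\le L\|DX\|_L^2/n$. Put $H=\sum_lv_lv_l^T$, so that $\E H=\varsigma DD^T$. By \eqref{MZ}, both $\tr(H-\E H)$ and $\|H-\E H\|_F$ have $L^r$ norm at most $CL^{3/2}n^{-1/2}\|DX\|_L^2$.

It remains to bound $\sum_{l\ne l'}v_l^Tv_{l'}$. This is four times the average, over all index subsets $I$, of $\sum_{l\in I,\,l'\notin I}v_l^Tv_{l'}$. Apply \eqref{MZ} conditionally, first in $l$ and then in $l'$. The $L^r$ norm of each such sum is at most $4r\|(\sum_{l,l'}(v_l^Tv_{l'})^2)^{1/2}\|_r$, and the inner square root equals $\|H\|_F$.
\end{proof}

By \eqref{mom} and $\Delta\le1$, it follows that
\begin{equation}\label{basic}
|A_jW|\prec1,\qquad W^TA_jW-\varsigma\tr A_j\prec1,\qquad u^TW\prec|u|\ \ (u\in E_j\text{ fixed}).
\end{equation}
We abbreviate $q_j=\nabla Q_j(W)$, $w_j=|q_j|$ and $h_j=x^Tq_j$.

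\begin{lemma}\label{L2}
Let $W$ be admissible with $\varsigma\ge1/2$. There is an event $\mathcal G$, determined by $(y,x)$ and with negligible complement, on which the following hold for all $j,k$.

\emph{(a)} The numbers $w_j$, $|\nabla Q_j(y)|$ and $|h_j-2\tau\tr A_j|$ are at most $\Gamma$, and $\big||\Pi_jx|^2-\dim E_j\big|\le\Gamma\sqrt g$.

\emph{(b)} If $Q_j(W)\ge-2t_0$ and $Q_k(W)\ge-2t_0$, then every convex combination of $q_j$ and $q_k$ has norm greater than $\theta$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{basic}, applied to $W$, $y$ and $x$, from the identity $h_j=x^T\nabla Q_j(y)+2\tau x^TA_jx$, and from chi-square concentration.

For (b), fix a convex combination $Q(z)=z^TAz+2a^Tz+\text{const}$ of $Q_j$ and $Q_k$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues in $[0,\theta]$. Put $B=A\Pi$, $a'=\Pi a$ and $s^2=\|B\|_F^2+|a'|^2$. Completing the square on the range of $I-\Pi$ gives $Q=Q^++Q^-$, where
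\[
0\le Q^+(z)\le|Az+a|^2/\theta,\qquad Q^-(z)=z^TBz+2a'^Tz+\text{const}.
\]
By \eqref{CW}, $\PP(Q^-(Z)\le-4t_0)\ge\kappa/2$. Since $\mathrm{Var}\,Q^-(Z)\le4s^2$, Chebyshev's inequality gives
\[
\E Q^-(W)\le\E Q^-(Z)\le-4t_0+3s/\sqrt\kappa .
\]
We have $|BX|\le|AX|$, $X^TBX\le X^TAX$ and $|a'^TX|\le|a^TX|+|AX|/\theta$. Also $\|B^2\|_F\le\theta$, $|Ba'|\le\theta$ and $\Delta\le\theta^2$. So Lemma \ref{L1} shows that, outside a negligible event,
\begin{gather*}
|W^TBW-\varsigma\tr B|\le\Gamma(s+\theta),\qquad|a'^TW|\le\Gamma(s+\theta),\\
\big||BW|^2-\varsigma\|B\|_F^2\big|\le\Gamma\theta,\qquad|a'^TBW|\le\Gamma\theta .
\end{gather*}
Suppose in addition that $|\nabla Q(W)|\le2\theta$. Then $\theta^2\ge|BW+a'|^2\ge s^2/2-3\Gamma\theta$, so $s^2\le8\Gamma\theta$. Therefore
\[
Q(W)\le\theta-4t_0+3s/\sqrt\kappa+3\Gamma(s+\theta)<-2t_0,
\]
provided $C_2$ is large. Hence $Q(W)\ge-2t_0$ forces $|\nabla Q(W)|>2\theta$.

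Take a union bound over $j,k$ and over weights in $\{0,1/n,\dots,1\}$. Any convex combination of $q_j,q_k$ is within $2\Gamma/n<\theta$ of one with such a weight.
\end{proof}

\subsection{Faces and edges}

From now on $W$ is admissible with $\varsigma\ge1/2$ and $\tau\ge\ell$, and $|t|\le t_0$. Define
\[
f_t=\Big(1+\sum_je^{(Q_j-t)/\ell}\Big)^{-1},\qquad\omega_j=f_te^{(Q_j-t)/\ell},
\]
\[
p_j=f_t\omega_j/\ell,\qquad p_{jk}=2f_t\omega_j\omega_k/\ell^2 .
\]
These functions are evaluated at $W$ unless stated otherwise. The function $\Psi=-\ell\log f_t$ is convex, $0<p_j\le1/\ell$, and
\begin{gather}
\partial_tf_t=\sum_jp_j=f_t(1-f_t)/\ell,\qquad\nabla f_t=-\sum_jp_j\nabla Q_j,\notag\\
\nabla p_j=\ell^{-1}p_j\nabla Q_j-\sum_kp_{jk}\nabla Q_k,\label{der}\\
1\{M\le t-\Gamma\ell\}-me^{-\Gamma}\le f_t\le1\{M\le t+\Gamma\ell\}+e^{-\Gamma}.\label{sand}
\end{gather}
Call $j$ \emph{active} if $Q_j(W)\ge t-\Gamma\ell$. Lemma \ref{L2}(b) applies to active indices. An inactive $j$ has $\omega_j\le e^{-\Gamma}$. Thus terms containing $p_j$ or $p_{jk}$ contribute $o_*$ if an index is inactive, or if $|M(W)-t|>\Gamma\ell$. Put
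\[
\mathcal A(t)=1+\sup_{\ell\le s\le s_0}s^{-1}\PP(|M(W)-t|\le s).
\]
Since $\sum_jp_j\le1/\ell$, we have
\begin{equation}\label{face}
\E\sum_jp_j\le\Gamma\mathcal A(t).
\end{equation}
Write $|q_j\wedge q_k|^2=w_j^2w_k^2-(q_j^Tq_k)^2$.

\begin{lemma}\label{L3}
For $0<\epsilon\le\tau/\Gamma$,
\begin{multline*}
\E\,1_{\mathcal G}\Big[\epsilon\sum_jp_jw_j^2+\epsilon^2\sum_{j,k}p_{jk}|q_j\wedge q_k|^2\Big]\\
\le C\,\PP\big(|M(W)-t|\le\Gamma\ell+2\Gamma^2\epsilon\big)+o_* .
\end{multline*}
\end{lemma}

\begin{proof}
Put $\omega_0=f_t$, $q_0=0$ and $\bar A=\sum_{j\ge1}\omega_jA_j$. Let $\mathcal C$ be the covariance matrix of the distribution with mass $\omega_j$ at $q_j$, $0\le j\le m$. Then
\[
\nabla\Psi=\sum_j\omega_jq_j,\qquad\nabla^2\Psi=2\bar A+\mathcal C/\ell .
\]
Condition on $y$. The map $z\mapsto z+\epsilon\nabla\Psi(z)$ is injective because $\Psi$ is convex. On $\mathcal G$ it changes each $Q_j$ by at most $2\Gamma^2\epsilon$. By Lemma \ref{L2}(a), it multiplies the $\mathcal N(y,\tau^2I)$ density by
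\[
\exp\Big(-\frac{\epsilon}{\tau}x^T\nabla\Psi-\frac{\epsilon^2}{2\tau^2}|\nabla\Psi|^2\Big)\ge\exp\big(-2\epsilon\tr\bar A-3/2\big).
\]
Since $\|\bar A\|_F\le1$ and $\epsilon\le1/2$, its Jacobian determinant is at least
\[
\det(I+2\epsilon\bar A)\det\Big(I+\frac{\epsilon\,\mathcal C}{2\ell}\Big)\ge e^{2\epsilon\tr\bar A-1}\Big(\frac{\epsilon}{2\ell}\tr\mathcal C+\frac{\epsilon^2}{4\ell^2}e_2(\mathcal C)\Big),
\]
where $e_2$ is the sum of the principal $2\times2$ minors. The terms $2\epsilon\tr\bar A$ cancel in the product of the last two displays.

We have $\tr\mathcal C=\sum_{i<j}\omega_i\omega_j|q_i-q_j|^2$. The Cauchy--Binet formula gives
\[
e_2(\mathcal C)=\sum_{i<j<k}\omega_i\omega_j\omega_k\,|(q_j-q_i)\wedge(q_k-q_i)|^2 .
\]
Keeping only the terms with $i=0$, we obtain
\[
\tr\mathcal C\ge\ell\sum_jp_jw_j^2,\qquad e_2(\mathcal C)\ge\frac{\ell^2}{4}\sum_{j,k}p_{jk}|q_j\wedge q_k|^2 .
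\]
Apply the change of variables formula on $\mathcal G\cap\{|M(W)-t|\le\Gamma\ell\}$. The image lies in the layer that appears in the statement. Averaging over $y$ finishes the proof.
\end{proof}

Take $W=Z$ and $\epsilon=1/\Gamma$, and use $w_j>\theta$ for active $j$. This gives $\partial_t\E f_t(Z)\lesssim1$ for $|t|\le t_0$. By \eqref{sand},
\begin{equation}\label{anti}
\PP(|M(Z)-t|\le s)\lesssim s+\ell\qquad\text{whenever }|t|+s\le t_0/2 .
\end{equation}

Next we use log-concavity in the directions orthogonal to a group. Let $\E_j$ denote expectation given $(y,\Pi_jx)$, and put $x_j^\perp=x-\Pi_jx$. For $v\in E_j^\perp$ define
\[
\Phi_j(v)=\E_j\,p_j(W+\tau v),\qquad\mu_j=\nabla\log\Phi_j(0)=\E_j[p_jx_j^\perp]/\Phi_j(0).
\]

\begin{lemma}\label{L4}
The following inequalities hold:
\begin{gather}
\Phi_j(v)\le\Phi_j(0)e^{v^T\mu_j},\label{f1}\\
\E_j\big[p_j(|x_j^\perp|^2-\dim E_j^\perp)\big]\le\Phi_j(0)|\mu_j|^2\le2\Gamma\Phi_j(0)+o_* .\label{f2}
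\end{gather}
\end{lemma}

\begin{proof}
We have $\ell p_j=e^{(Q_j-t-2\Psi)/\ell}$, and $Q_j$ is constant along $E_j^\perp$. So $p_j$ is log-concave along $E_j^\perp$, and $\Phi_j$ is log-concave by Pr\'ekopa's theorem. This gives \eqref{f1}. The first part of \eqref{f2} states that the Laplacian of $\log\Phi_j$ at $0$ is nonpositive.

By Jensen's inequality and $\ell p_j\le1$,
\[
e^{|\mu_j|^2}\le\E_j\big[p_je^{\mu_j^Tx}\big]/\Phi_j(0)\le e^{|\mu_j|^2/2}/(\ell\Phi_j(0)).
\]
Hence $|\mu_j|^2\le-2\log(\ell\Phi_j(0))$. The second part follows by treating the cases $\ell\Phi_j(0)\ge e^{-\Gamma}$ and $\ell\Phi_j(0)<e^{-\Gamma}$ separately.
\end{proof}

\begin{lemma}\label{L5}
Let $\Theta(t)=\E[f_t(W)(N-|x|^2)]$. Then $\Theta'(t)\lesssim\sqrt g\,\mathcal A(t)$.
\end{lemma}

\begin{proof}
We have $\Theta'(t)=\E\sum_jp_j(N-|x|^2)$. We first change the weight of each face. Put $\tilde w_j=\max(w_j,\theta)$. By \eqref{f2},
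\[
\E_j[p_j(N-|x|^2)]\ge-\Phi_j(0)\big(2\Gamma+\big||\Pi_jx|^2-\dim E_j\big|\big)-o_* .
\]
Multiply by $\tilde w_j/\theta-1$, which is nonnegative and is a function of $(y,\Pi_jx)$. Take expectations, sum over $j$, and use Lemma \ref{L2}(a) and \eqref{face}. The result is
\begin{equation}\label{rew}
\Theta'(t)-\theta^{-1}J\lesssim\sqrt g\,\mathcal A(t),\qquad J:=\E\sum_jp_j\tilde w_j(N-|x|^2).
\end{equation}

To bound $J$, consider the vector field $V_j=\tilde w_jx-h_jq_j/\tilde w_j$, as a function of $x$. It is locally Lipschitz, and it and its derivative grow polynomially. Gaussian integration by parts gives
\[
\E[p_j(\operatorname{div}V_j-x^TV_j)]=-\E[V_j^T\nabla_xp_j].
\]
Up to $o_*$ we may restrict both sides to $\mathcal G$ and to active indices. There $w_j>\theta$, so $\tilde w_j=w_j$ nearby and $V_j^Tq_j=0$. The derivative of $q_j$ in $x$ is $2\tau A_j$, and a direct computation gives
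\begin{multline*}
\operatorname{div}V_j-x^TV_j=w_j(N-|x|^2)-w_j\\
+\frac{h_j}{w_j}\Big(h_j-2\tau\tr A_j+2\tau\frac{q_j^TA_jq_j}{w_j^2}\Big).
\end{multline*}
By Lemma \ref{L2}, $|h_j|\le3\Gamma\sqrt g$, and the last two terms are $\lesssim\sqrt g$ in absolute value. By \eqref{face} they contribute $\lesssim\sqrt g\,\mathcal A(t)$ to $J$.

Put $c_{jk}=q_j^Tq_k/(w_jw_k)$. By \eqref{der} and the symmetry of $p_{jk}$, the other side contributes
\[
\tau\sum_{j,k}p_{jk}(w_jh_k-h_jw_kc_{jk})=\tau\sum_{j,k}p_{jk}h_jw_k(1-c_{jk}),
\]
with both sums over active indices. Lemma \ref{L2} gives
\[
\sqrt{2(1+c_{jk})}=|q_j/w_j+q_k/w_k|\ge2\theta/\Gamma,
\]
so that $0\le1-c_{jk}\lesssim|q_j\wedge q_k|^2$. Apply Lemma \ref{L3} with $\epsilon=\tau s_0/(4\Gamma^2)$. By \eqref{par}, $\epsilon\ge1/n$ and $\Gamma\ell+2\Gamma^2\epsilon\le s_0$. Since $\ell\le\tau\lesssim\epsilon$, this contribution has expectation
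\[
\lesssim\tau\sqrt g\,\epsilon^{-2}(\Gamma\ell+2\Gamma^2\epsilon)\,\mathcal A(t)\lesssim\sqrt g\,\mathcal A(t).
\]
Thus $J\lesssim\sqrt g\,\mathcal A(t)$, and \eqref{rew} finishes the proof.
\end{proof}

\subsection{Replacing one observation}

\begin{lemma}\label{L6}
Let $X$ and $Z$ be independent of $(y,x)$, let $\sigma\le n^{-1/2}$, and let $|t|\le t_0/2$. Then
\[
|\E f_t(W+\sigma X)-\E f_t(W+\sigma Z)|\lesssim\frac{\Delta}{n\tau^2}\sup_{|t'-t|\le\ell}\mathcal A(t').
\]
\end{lemma}

\begin{proof}
Let $\xi$ be either $\sigma X$ or $\sigma Z$. Put $\delta_1=4\Gamma^2b/\sqrt n$, so that $\delta_1\le\ell$.

\emph{Step 1: reduction to a one-sided bound.} Define
\begin{gather*}
\phi(t,u)=\E[f_t(W+u\xi)\mid\xi],\qquad\psi^\pm=\delta_1\phi_t\pm\phi_u,\\
R(t,u)=\phi(t,u)-\phi(t,0)-u\phi_u(t,0),\\
R^\pm(t,u)=\psi^\pm(t,u)-\psi^\pm(t,0)-u\psi^\pm_u(t,0),
\end{gather*}
where subscripts on $\phi$, $\psi^\pm$ and $R$ denote partial derivatives. In Steps 2--4 we prove the upper bound
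\begin{equation}\label{one}
\E R^\pm(t,u)\lesssim\frac{\Delta}{n\tau^2}\mathcal A(t)\qquad(|t|\le t_0,\ 0\le u\le1).
\end{equation}

By the definitions, $R^\pm=\delta_1R_t\pm(R_u-u\phi_{uu}(t,0))$. Along the line $t^\pm(u)=t\mp\delta_1(1-u)$ we therefore have
\[
\frac{d}{du}R(t^\pm(u),u)=u\,\phi_{uu}(t^\pm(u),0)\pm R^\pm(t^\pm(u),u).
\]
Since $\xi$ is centered with covariance $\sigma^2I$, we have $\E\phi_u(t,0)=0$. Gaussian integration by parts gives $\E\phi_{uu}(t,0)=-\sigma^2\tau^{-2}\Theta(t)$. Integrating over $u\in[0,1]$ yields, for both signs,
\begin{multline*}
\E f_t(W+\xi)-\E f_t(W)\\
=-\frac{\sigma^2}{\tau^2}\int_0^1u\,\Theta(t^\pm(u))\,du\pm\int_0^1\E R^\pm(t^\pm(u),u)\,du .
\end{multline*}
The first integral is the same for the two choices of $\xi$. Use the sign $+$ for one choice and the sign $-$ for the other, and subtract. Both remainder terms then appear with a plus sign, so \eqref{one} bounds them. The remaining term is
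\[
\frac{\sigma^2}{\tau^2}\int_0^1u\big[\Theta(t+\delta_1(1-u))-\Theta(t-\delta_1(1-u))\big]du .
\]
Lemma \ref{L5} bounds it from above as required, because $\delta_1\sqrt g\lesssim\Delta$. Exchanging the two choices gives the lemma.

\emph{Step 2: splitting the shift.} We have
\[
\psi^\pm(t,u)=\sum_j\E\big[p_j(W+u\xi)\big(\delta_1\mp\xi^T\nabla Q_j(W+u\xi)\big)\mid\xi\big].
\]
Call $\xi$ \emph{regular} if, for all $k$,
\begin{equation}\label{reg}
|\Pi_k\xi|\le\Gamma b\sqrt{g/n},\qquad\max(|A_k\xi|,|a_k^T\xi|)\le\Gamma b/\sqrt n .
\end{equation}
Irregularity is negligible, and $|R^\pm|\le(mn)^C(1+\max_k|\Pi_k\xi|^2)$. So we may insert the indicator of regularity in all the expectations below.

Fix $j$ and $u$, and write $u\xi/\tau=\xi'+\xi''$ with $\xi'\in E_j$ and $\xi''\in E_j^\perp$. By \eqref{par},
\[
|\xi'|\le\bar\xi:=\Gamma b\sqrt{g/n}\,/\tau\le1/\Gamma .
\]
Put
\[
\zeta=\delta_1\mp\xi^Tq_j,\qquad\mathcal E=e^{x^T\xi'-|\xi'|^2/2},\qquad\nu=\mu_j^T\xi''.
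\]
These are functions of $(\xi,y,\Pi_jx)$. Shifting $x$ by $\xi'$ multiplies its density by $\mathcal E$, and shifting it by $\xi''$ leaves $q_j$ unchanged. So the $j$th term of $\psi^\pm(t,u)$ is $\E[\zeta\mathcal E\Phi_j(\xi'')\mid\xi]$. Its first-order Taylor polynomial in $u$ is $\E[\zeta\Phi_j(0)(1+\nu+x^T\xi')\mid\xi]$. The $j$th term of $\E R^\pm$ is thus $T_1+T_2+T_3$, where
\begin{gather*}
T_1=\E\big[\zeta\mathcal E\{\Phi_j(\xi'')-\Phi_j(0)(1+\nu)\}\big],\\
T_2=\E[\zeta\Phi_j(0)\nu(\mathcal E-1)],\qquad T_3=\E[\zeta\Phi_j(0)(\mathcal E-1-x^T\xi')].
\end{gather*}
We show that each of them is at most $L^C\Delta\,\E p_j/(n\tau^2)+o_*$. Then \eqref{one} follows from \eqref{face}. Note that
\begin{equation}\label{unit}
\frac{\delta_1\bar\xi}{\sqrt n\,\tau}=\frac{4\Gamma^3\Delta}{n\tau^2}.
\end{equation}

\emph{Step 3: the terms $T_1$ and $T_2$.} Apply \eqref{basic} given $\xi$, with the vector $A_j\xi\in E_j$. Outside a negligible event, $|\xi^Tq_j|\le\delta_1$ and $|x^T\xi'|\le\Gamma\bar\xi$. Then
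\[
0\le\zeta\le2\delta_1,\qquad\mathcal E\le e,\qquad|\mathcal E-1|\le C\Gamma\bar\xi .
\]
Averaging over $\xi$ alone gives $\E_\xi\nu^2\le|\mu_j|^2/(n\tau^2)$. With \eqref{f2},
\begin{equation}\label{nu}
\E[\Phi_j(0)\nu^2]\le2\Gamma\,\E p_j/(n\tau^2)+o_* .
\end{equation}
In particular $\Phi_j(0)\nu$ is polynomially bounded in $L^2$, so the negligible event can be discarded. The bound on $T_2$ follows from \eqref{unit}, \eqref{nu} and the Cauchy--Schwarz inequality.

For $T_1$, we claim that
\[
\Phi_j(\xi'')-\Phi_j(0)(1+\nu)\le e^2\Phi_j(0)\nu^2+\ell^{-1}\E_j1_{\mathcal G^c}.
\]
If $\nu\le1$, this follows from \eqref{f1} and $e^\nu\le1+\nu+\nu^2$. If $\nu>1$, we use the bound $|\Pi_k\tau\xi''|\le2\Gamma\Delta$, valid for all $k$. On $\mathcal G$ the shift $\tau\xi''$ then changes each $Q_k$ by at most $6\Gamma^2\Delta\le\ell$, and it does not change $Q_j$. So $p_j(W+\tau\xi'')\le e^2p_j(W)$ on $\mathcal G$, and the claim follows. Since $\zeta\mathcal E\ge0$, the claim and \eqref{nu} give the bound on $T_1$.

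\emph{Step 4: the term $T_3$.} Here we average over $\xi$ before taking absolute values. We have $T_3=\E[\Phi_j(0)\Upsilon]$, where
\[
\Upsilon=\E_\xi\big[1\{\xi\text{ regular}\}\,\zeta\,(\mathcal E-1-x^T\xi')\big].
\]
Fix $y$ with $|\nabla Q_j(y)|\le\Gamma$. Write $\zeta=\zeta_0+v^Tx$, with $\zeta_0=\delta_1\mp\xi^T\nabla Q_j(y)$ and $v=\mp2\tau A_j\xi$. Then $\E_\xi\zeta_0^2\le4\delta_1^2$ and $|v|\le\delta_1$.

For a tensor $T$ of order $r$, let $I_r(T)$ be its inner product with the $r$th Hermite tensor of $x$. Gaussian hypercontractivity gives $\|I_r(T)\|_L\le L^{r/2}\sqrt{r!}\,|T|$, where $|T|$ is the Hilbert--Schmidt norm. We have $\mathcal E-1-x^T\xi'=\sum_{r\ge2}I_r(\xi'^{\otimes r})/r!$, and
\[
\zeta I_r(\xi'^{\otimes r})=I_r(\zeta_0\xi'^{\otimes r})+I_{r+1}(v\otimes\xi'^{\otimes r})+rI_{r-1}\big((v^T\xi')\xi'^{\otimes(r-1)}\big).
\]
For $r\ge2$, each of these three tensors, multiplied by the indicator of regularity, has the form $T\otimes\xi'$ with $(\E_\xi|T|^2)^{1/2}\le2\delta_1\bar\xi^{\,r-1}$. Since $\E\xi'\xi'^T\preceq I/(n\tau^2)$, Bessel's inequality for each entry of $T$ gives
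\[
|\E_\xi[T\otimes\xi']|\le\frac{(\E_\xi|T|^2)^{1/2}}{\sqrt n\,\tau}.
\]
This saves a factor $\sqrt g$ over the triangle inequality. Since $\sqrt L\,\bar\xi\le1$, we obtain, given $y$,
\[
\|\Upsilon\|_L\le\sum_{r\ge2}\frac{(r+2)L^{(r+1)/2}\sqrt{(r+1)!}}{r!}\cdot\frac{2\delta_1\bar\xi^{\,r-1}}{\sqrt n\,\tau}\le CL^{3/2}\frac{\delta_1\bar\xi}{\sqrt n\,\tau}.
\]
By \eqref{unit}, $|\Upsilon|\le L^C\Delta/(n\tau^2)$ outside a negligible event. This gives the bound on $T_3$.
\end{proof}

\subsection{Proof of the central limit theorem}

\begin{proof}[Proof of Proposition \ref{P2}]
Put $\sigma^2=(1-\ell^2)/n$. With independent standard Gaussian vectors $Z_0,\dots,Z_n$, define
\[
H_i=\ell Z_0+\sigma\sum_{l\le i}X_l+\sigma\sum_{l>i}Z_l,\qquad0\le i\le n.
\]
Then $H_0$ has the law of $Z$. For $i\ge1$, the vector $W_i=H_i-\sigma X_i=H_{i-1}-\sigma Z_i$ is admissible, with $\varsigma\ge1/2$ and $\tau_i^2=\ell^2+(n-i)\sigma^2$. Moreover $\sum_i1/(n\tau_i^2)\le CL$. For $1\le k\le L+2$, let
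\[
\rho_k=\max_i\sup_{|t|\le5ks_0}|\PP(M(H_i)\le t)-\PP(M(Z)\le t)| .
\]

Let $k\le L+1$. By Lemma \ref{L2}(a) and \eqref{reg}, $|M(H_i)-M(W_i)|\le\ell$ outside a negligible event. Together with \eqref{anti}, this shows that the function $\mathcal A$ associated with $W_i$ satisfies
\[
\mathcal A(t)\lesssim1+\rho_{k+1}/\ell\qquad\text{for }|t|\le(5k+2)s_0 .
\]
Sum Lemma \ref{L6} over the replacement steps. For all $i$ and $|t|\le(5k+1)s_0$,
\[
|\E f_t(H_i)-\E f_t(Z)|\lesssim\Delta(1+\rho_{k+1}/\ell).
\]
Now \eqref{sand} and \eqref{anti} give $\rho_k\lesssim\ell+(\Delta/\ell)\rho_{k+1}$. The implied exponent does not depend on $C_3$. So we can choose $C_3$ such that
\[
\rho_k\le(L/\kappa)^C\ell+\rho_{k+1}/e .
\]
Iterating $\lceil L\rceil$ times yields $\rho_1\lesssim\ell+e^{-L}\lesssim\ell$.

Finally, $H_n=\sqrt{1-\ell^2}\,S+\ell Z_0$. By \eqref{basic},
\begin{multline*}
Q_j(H_n)-Q_j(S)=\ell^2(Z_0^TA_jZ_0-S^TA_jS)\\
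+2\ell Z_0^T\big(\sqrt{1-\ell^2}A_jS+a_j\big)+2\big(\sqrt{1-\ell^2}-1\big)a_j^TS\prec\ell .
\end{multline*}
So $|M(H_n)-M(S)|\le\Gamma\ell$ outside a negligible event. With \eqref{anti} and the bound on $\rho_1$, this proves the proposition for $|t|\le s_0$. For $|t|>s_0$ it is trivial once $C$ is large.
\end{proof}

\section{Additional Materials}\label{AB}

\subsection{Proof for the estimated covariance}

\begin{proof}[Proof of Theorem \ref{T2}]
We keep the normalization of Appendix A, where now $a_j=0$. We take a new smoothing scale $\ell=L^{C_5}\Delta$, and may assume $\ell\le1$. Write $\hat Z=\sum_i\gamma_i\xi_i$ with $\xi_i=X_i/\sqrt n$, and put $\hat f(t)=\E_\gamma f_t(\hat Z)$.

The vectors $\gamma_iX_i$ are i.i.d., have mean zero, and satisfy Condition M$(b\sqrt L)$. By Proposition \ref{P2} and \eqref{sand},
\begin{equation}\label{mean}
|\E\hat f(t)-\PP(Z\in K)|\le(L/\kappa)^C(\ell+|t|).
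\end{equation}
We now condition on the event that every $\xi_i$ satisfies \eqref{reg}. Its complement is negligible, so \eqref{mean} remains valid. The $\xi_i$ remain independent, and
\begin{equation}\label{entry}
|\xi_i^TA_j\xi_l|\le\Gamma^2\Delta/\sqrt n\qquad\text{for all }i,j,l.
\end{equation}

Let $\psi_i(s)=\E_\gamma f_t(\hat Z-\gamma_i\xi_i+s\xi_i)$. This function is even, and it is log-concave by Pr\'ekopa's theorem. Hence
\[
0\le\psi_i(0)-\psi_i(s)\le\psi_i(0)\log\frac{\psi_i(0)}{\psi_i(s)}\le\frac{\psi_i(0)}{\psi_i(s)}\big(-s\psi_i'(s)\big).
\]
For $|s|\le\Gamma$, \eqref{entry} shows that adding $s\xi_i$ changes each $Q_j$ by at most $\ell$, outside a negligible event. So $\psi_i(0)\le e\psi_i(s)+o_*$. Thus either $\psi_i(0)=o_*$, or $\psi_i(0)\le2e\psi_i(s)$ for all $|s|\le\Gamma$. In both cases,
\[
0\le D_i:=\psi_i(0)-\hat f(t)\le2eD_i'+o_*,
\]
where
\[
D_i'=\E_\gamma[-\gamma_i\psi_i'(\gamma_i)]=2\,\E_\gamma\sum_jp_j(\hat Z)\,\gamma_i\xi_i^TA_j\hat Z .
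\]

Let $u\in\R^n$ be a unit vector, which may depend on the data. By \eqref{entry}, the Gaussian quadratic form $\sum_{i,l}u_i\gamma_i\gamma_l\,\xi_i^TA_j\xi_l$ has a coefficient matrix whose Frobenius norm and absolute trace are at most $\Gamma^2\Delta$. So, given the data, the form is $\prec\Gamma^2\Delta$. It follows that $u^TD'\le L^C\Delta\,\E_\gamma\sum_jp_j(\hat Z)+o_*$.

The logarithm of $\partial_tf_t=\sum_jp_j$ is $(1/\ell)$-Lipschitz in $t$. Hence $\sum_jp_j\le e(f_{t+\ell}-f_t)/\ell$, and maximizing over $u$ gives
\begin{equation}\label{D}
|D|\le L^C\frac{\Delta}{\ell}\big(\hat f(t+\ell)-\hat f(t)\big)+n^{-1}.
\end{equation}

We use the following consequence of Theorems 2 and 4 of Boucheron et al.\ (2005). Let $V$ be a function of independent variables, and let $V_i\le V$ be a function that does not depend on the $i$th one. Then, for $r\ge2$,
\[
\|V-\E V\|_r\le Cr\Big\|\Big(\sum_i(V-V_i)^2\Big)^{1/2}\Big\|_r .
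\]
Take $V=-\hat f(t)$ and $V_i=-\psi_i(0)$. Define
\[
\rho_k=\sup_{|t|\le(\Gamma+k)\ell}\|\hat f(t)-\E\hat f(t)\|_L .
\]
For $0\le k\le L+1$, \eqref{mean} and \eqref{D} give
\[
\rho_k\le(L/\kappa)^C\Delta+L^C(\Delta/\ell)\rho_{k+1},
\]
with $C$ independent of $C_5$. Choose $C_5$ so that the last coefficient is at most $1/e$. Iteration gives $\rho_0\le(L/\kappa)^C\Delta$. Markov's inequality at $t=\pm\Gamma\ell$ and \eqref{sand} complete the proof.
\end{proof}

\subsection{Proofs for the selection of regularization}

We return to the original coordinates. Let $\varepsilon_1$ be the bound in Theorem \ref{T2} for $\kappa=1/4$. We may assume $\varepsilon_1\le1/8$. The law of $\|Z\|_*$ has no atoms, so we can choose $\eta_\pm$ with
\[
\PP(\|Z\|_*\le\eta_\pm)=1-\chi\pm2\varepsilon_1 .
\]
If $1-\chi+2\varepsilon_1\ge1$ we put $\eta_+=\infty$, and the upper bounds below are trivial. By Theorem \ref{T2},
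\begin{equation}\label{quant}
\PP(\eta_-\le\hat\eta\le\eta_+)\ge1-2/n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
Put
\[
u=\frac{\sum_ie_iX_i}{\sum_ie_i^2},\qquad T_n=\frac{\|\sum_ie_iX_i\|_*}{(\sum_ie_i^2)^{1/2}},
\]
with $0/0=0$. Move each $X_i$ to $X_i-e_iu$, at total cost $T_n^2/n$. The residuals at $\beta^*$ become $(1+u^T\beta^*)e_i$, and $\sum_ie_i(X_i-e_iu)=0$. So $\beta^*$ solves the normal equations of the perturbed data. Hence $T_n\le\hat\eta$ implies $\beta^*\in\Lambda_{\hat\delta}(P_n)$.

If $\beta^*=0$, the converse holds. Indeed, any transport from $X$ to $X'$ with $\E[X'Y]=0$ satisfies
\[
\|\E_{P_n}XY\|_*^2=\|\E[(X-X')Y]\|_*^2\le\E\|X-X'\|_*^2\cdot\E_{P_n}Y^2 .
\]
Neither $T_n$ nor $\hat\eta$ depends on $\beta^*$. The infimum in the theorem therefore equals $\PP(T_n\le\hat\eta)$.

Normalize $\E e^2=1$. The vector $eX$ has mean zero and covariance $\Sigma$, and satisfies Condition M$(b^2)$. Put $\Delta=b^4\sqrt{g/n}$, which we may assume is at most $L^{-C}$. Let $S$ be the whitened normalized sum of the $e_iX_i$, and let $\hat\sigma^2=\E_{P_n}e^2$. Define $M$ from the set $K=\{\|x\|_*\le\eta_\pm\}$. Then $T_n\le\eta_\pm$ is equivalent to $M(S/\hat\sigma)\le0$.

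By \eqref{MZ}, $\hat\sigma^2-1\prec b^2/\sqrt n$. By \eqref{basic}, $S^TA_jS\prec\sqrt g$. So $M(S/\hat\sigma)-M(S)\prec\Delta$. Proposition \ref{P2} with $t=\pm\Gamma\Delta$ gives
\[
|\PP(T_n\le\eta_\pm)-\PP(\|Z\|_*\le\eta_\pm)|\le L^C\Delta .
\]
Combining this with \eqref{quant} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $q=\PP(Y=1\mid X)$. The vector $U$ has mean zero and covariance $\Sigma_U=\E[4q(1-q)XX^T]\preceq\Sigma$. By Anderson's inequality, $\mathcal N(0,\Sigma_U)$ gives the symmetric convex set $\{\|x\|_*\le\eta_-\}$ probability at least $1-\chi-2\varepsilon_1$. Theorem \ref{T1} for $U$, together with \eqref{quant}, gives the lower bound.

If $\beta^*=0$, then $U=YX$ and $\Sigma_U=\Sigma$. The same argument with $\eta_+$ gives the upper bound. In this case $0$ minimizes the expected loss under $P$ exactly when $\E_P[YX]=0$. Reaching such a $P$ costs at least $\|\E_{P_n}U\|_*$, by the triangle inequality. Moving each $X_i$ to $X_i-Y_i\E_{P_n}U$ attains this cost.
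\end{proof}

\subsection{Proof of sharpness}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $X=(\sqrt{1+\epsilon}\,V,\ \epsilon)$, where $V\sim\mathcal N(0,I_g)$ and $\epsilon$ is an independent uniform sign. Then $\Sigma=I$, and Condition M$(\sqrt{2L})$ holds for all centers. Consider
\[
K_\pm=\{x:\ |x(G_1)|^2\le g,\ \pm x_{g+1}\in[1/2,4]\}.
\]
These two products of balls have the same Gaussian probability, which exceeds $1/10$.

Let $R=n^{-1/2}\sum_i\epsilon_i$. Given the signs, $|S(G_1)|^2$ has the law of $(1+R/\sqrt n)|V|^2$. The Paley--Zygmund and Chebyshev inequalities give $\PP(1/2\le R\le4)\ge\frac12(\frac3{16}-\frac1{16})=\frac1{16}$. By the symmetry of $R$,
\[
\PP(S\in K_-)-\PP(S\in K_+)\ge\frac1{16}\,\PP\Big(g<|V|^2\le g+\frac{g}{2\sqrt n}\Big).
\]
The density of $|V|^2$ is at least $c/\sqrt g$ on $[g,g+\sqrt g]$. Since $g\le n$, the right side is at least $c\sqrt{g/n}$. So one of $K_+$ and $K_-$ has the required error.
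\end{proof}

\end{document}
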